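# Policy-Relevant Effects under Endogenous Selection and Spillovers: Nonparametric Identification with Binary Instruments and Dependent Unobservables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trinh (2026) identifies policy-relevant direct, spillover, and total effects in a linear Roy model with probit selection and normal-mixture disturbances that are independent across units. We remove these restrictions, keeping additive disturbances that are independent of covariates and instruments. Response functions are unknown, spillovers are heterogeneous, and the dependence among neighbors' unobservables is left unspecified. Under support and overlap conditions and a condition on one outcome tail, which every finite normal mixture satisfies, binary instruments identify all three effects of any policy whose treatment probabilities lie in the pooled support of the propensity score. Identification fails for expansions that leave this support. We also give three conditions under which every policy is covered, one of which contains Trinh's model. Without the tail condition, we derive the exact identified set in the single-index model with homogeneous spillovers, and a necessary and sufficient condition for point identification.

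## 1 Introduction

Expanding a program changes the outcomes of those who enter it and of their neighbors. Both changes are hard to measure when participation depends on unobservables. The difficulty grows when neighbors share those unobservables, as adjacent census tracts share growth prospects, because exposure to treated neighbors is then endogenous too.

Trinh (2026) defines the policy-relevant direct, spillover, and total effects of such an expansion, and identifies them in Theorem 3 of that paper. The theorem assumes outcomes linear in covariates and in a known exposure index, probit selection, and normal-mixture disturbances that are independent across units. Independence makes exposure exogenous, and the distributional assumption forces the marginal treatment effect to be affine in the normal quantile of resistance. Nonparametric identification is left open. The nonparametric results for marginal effects under interference of Wu (2025) and Chen and Sasaki (2025) need continuous instruments, whereas the instrument in Trinh's application is binary.

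This paper shows that binary instruments suffice. Outcomes may depend in an unknown way on the treatments and covariates of the whole neighborhood, with a separate disturbance for every treatment configuration. There are three main findings.

1. Under overlap and a one-sided tail condition, the three effects are identified for policies within the support of the propensity score *pooled over covariate values*. They are not identified beyond it (Theorem 2). The pooled support can be an interval even though only two propensities occur at each covariate value.
2. Every policy is covered under any one of three extrapolation conditions (Theorem 3). Provided that neighbors' instruments and covariates can vary separately, the first contains Trinh's theorem. The third imposes no functional form or tail condition on the unobservables.
3. The tail condition cannot be deleted. With a single-index propensity score and homogeneous spillovers, we obtain the exact identified set for every smooth, positive disturbance density, and characterize point identification (Theorem 4).

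The argument behind the first finding is short. Any competing model shifts the outcome function by some amount at each covariate value. One thin tail forces this shift to be monotone in the propensity score. The instrument forces it to be equal at two different propensities. It must therefore be constant between them.

The paper draws on three strands of research. *First*, it relates to instrumental variables under interference. Vazquez-Bare (2023) and Hoshino and Yanagi (2024) identify complier effects with binary instruments. Wu (2025) allows arbitrary dependence within groups, and identifies local effects with discrete instruments and marginal effects with continuous ones. Chen and Sasaki (2025) study a large network with independent logistic selection shocks and conditionally continuous propensity scores. The general results of these last two papers do not need additive disturbances, and they let peers' instruments enter selection, so our model does not nest theirs. Our gain is to reach marginal and policy effects without a continuous instrument. Differencing across thresholds, as we do, appears in Lee and Salanié (2018) and Wu (2025).

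*Second*, it relates to policy evaluation with limited instruments in the framework of Heckman and Vytlacil (2005). Carneiro, Heckman and Vytlacil (2011) and Brinch, Mogstad and Wiswall (2017) use separability to pool propensities across covariate values. Mogstad, Santos and Torgovitsky (2018) and Tan, Blanchet and Syrgkanis (2026) derive bounds. Vytlacil and Yıldız (2007) and Feng (2020) link covariate values whose propensities match exactly. With a single index, a binary instrument and an unknown outcome function, exact matching leaves a periodic function undetermined. We show when the outcome distribution removes it.

*Third*, it relates to selection models without exclusion restrictions. The dominance inequality between shifted outcome distributions is due to Honoré and Hu (2020), who use it to bound linear coefficients. Their normal examples show that it can bind at the true value. D'Haultfœuille and Maurel (2013) obtain identification from outcome tails under a maintained restriction on selection at infinity. Our tail condition is required only of the true distribution, and competing models are free to violate it. Theorem 3(c) iterates a binary instrument, an idea from Torgovitsky (2015) and D'Haultfœuille and Février (2015).

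Section 2 gives the model and the identification results. Section 3 derives sharp bounds, Section 4 treats a single observed network, and Section 5 concludes. Proofs are in Appendix S1.

## 2 The Nonparametric Spillover Roy Model

### 2.1 General Model Setup

Label a focal unit $0$, and label the units that may affect its outcome $1,\dots,k$. These may be all other units in the network. Bold letters denote vectors indexed by $0,\dots,k$, and the subscript $\mathcal N$ deletes coordinate $0$.

**Treatment selection.** Unit $j$ has covariates $X_j$, an instrument $Z_j$, and a latent resistance $V_j$. Its treatment is
$$D_j=\mathbf 1\{V_j\le p(Z_j,X_j)\}.\tag{1}$$
Write $A_1(q)=[0,q]$, $A_0(q)=(q,1]$, and $O_{\mathbf d}(\mathbf q)=\prod_j A_{d_j}(q_j)$. At thresholds $\mathbf q$, the configuration $\mathbf d\in\{0,1\}^{k+1}$ occurs when $\mathbf V\in O_{\mathbf d}(\mathbf q)$.

**Outcome determination with spillovers.** The focal unit's potential and observed outcomes are
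$$Y(\mathbf d)=\mu(\mathbf d,\mathbf X)+\varepsilon(\mathbf d),\qquad Y=Y(\mathbf D).\tag{2}$$
No exposure mapping is specified. Neighbors' covariates enter $\mu$, so they are not excluded variables. Trinh's model is the case
$$p(z,x)=\Phi(z\alpha+x\beta^{(D)}),\qquad \mu(\mathbf d,\mathbf x)=\delta^{(d_0)}\sum_{j\ge1}w_{0j}d_j+x_0\beta^{(d_0)},\qquad \varepsilon(\mathbf d)=\varepsilon^{(d_0)},$$
with normal-mixture disturbances independent across units.

**Example 1** (Shared local prospects). Let $k=1$, $\mu=0$, and $\varepsilon(\mathbf d)=\xi-\Phi^{-1}(V_1)$, where $\xi$ is standard normal and $\xi,V_0,V_1$ are independent. Treatments have no effect. Yet outcomes are higher on average when the neighbor is treated, given own treatment, covariates and instruments. A model that assumes independence across units reads this as a spillover.

### 2.2 Assumptions and Identification

**Assumption 1** (Exogeneity). The vector $(\mathbf V,\varepsilon(\cdot))$ is independent of $(\mathbf X,\mathbf Z)$. Each $V_j$ is uniform on $(0,1)$, each $\varepsilon(\mathbf d)$ is integrable, and $p$ and $\mu(\mathbf d,\cdot)$ are continuous.

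A *structure* is a triple $(p,\mu,G)$ satisfying Assumption 1, where $G$ is the law of the unobservables. Two structures are *equivalent* if they generate the same law of $(Y,\mathbf D,\mathbf X,\mathbf Z)$. A parameter is *identified* if it takes the same value at every structure equivalent to the true one. It is *identified in a class* containing the truth if this holds among structures in that class. The remaining assumptions concern the true structure only.

**Assumption 2** (Relevance and support).

(i) The support of $((Z_j,X_j))_{j=0}^k$ is $(\mathcal Z\times\mathcal X)^{k+1}$, where $\mathcal Z$ and $\mathcal X$ are subsets of Euclidean spaces. We have $0<p<1$, and $\mathcal Z$ contains two points, labelled $0$ and $1$, with $p(0,x)\ne p(1,x)$ for every $x$.

(ii) The support of $\mathbf V$ is $[0,1]^{k+1}$.

Part (i) lets neighbors' instruments and covariates vary separately. Trinh does not need this, because exposure is exogenous in that model. Define
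$$\mathcal P_x=\{p(z,x):z\in\mathcal Z\},\qquad \mathcal P=\bigcup_{x\in\mathcal X}\mathcal P_x .$$
The closure $\overline{\mathcal P}$ is the pooled support. Let $I_x$ be the convex hull of $\mathcal P_x$. Let $C(x)$ be the complier interval, with endpoints $p(0,x)$ and $p(1,x)$, open on the left and closed on the right.

**Assumption 3** (Overlap). Any two points of $\mathcal X$ are joined by a finite sequence $x^1,\dots,x^m$ with $I_{x^l}\cap I_{x^{l+1}}\ne\emptyset$ for each $l$.

This is automatic when $\mathcal X$ is connected, because continuity and relevance make each class of joined points open. It also allows discrete covariates with no matching propensities, such as $\mathcal P_x=\{0.2,0.4\}$ and $\mathcal P_{x'}=\{0.3,0.5\}$.

**Assumption 4** (One thin tail). For each $\mathbf d$, $j$ and $(x_l)_{l\ne j}$, put $\mathcal C=\{V_l\in C(x_l)\text{ for all }l\ne j\}$. There is a sign $\eta\in\{-1,1\}$ such that, for all $q,q'\in\mathcal P$ and $c>0$, some $y\in\mathbb R$ satisfies
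$$\Pr\big(\eta\varepsilon(\mathbf d)>y,\ V_j\in A_{d_j}(q),\ \mathcal C\big)>\Pr\big(\eta\varepsilon(\mathbf d)>y+c,\ V_j\in A_{d_j}(q'),\ \mathcal C\big).\tag{3}$$

In one tail, a change of threshold cannot make up for a location shift. The researcher need not know which tail this is.

**Lemma 1.** *Under Assumptions 1 and 2, each of the following implies Assumption 4.*

*(a) $V_j=F_j(U_j)$, where $F_j$ is the distribution function of $U_j$, and each $(\varepsilon(\mathbf d),\mathbf U)$ is a finite mixture of nonsingular normal laws, with arbitrary means and covariances.*

*(b) Each $\varepsilon(\mathbf d)$ has an everywhere finite moment generating function. Given each event $\mathcal C$, the pair $(\varepsilon(\mathbf d),V_j)$ is either positively or negatively quadrant dependent.*

*Proof.* See Appendix S1.1.

Case (a) covers Trinh's disturbances and allows correlation across units. Case (b) is nonparametric.

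Our basic object is
$$M_{\mathbf d}(\mathbf x,\mathbf q)=\mathbb E\big[\{\mu(\mathbf d,\mathbf x)+\varepsilon(\mathbf d)\}\mathbf 1\{\mathbf V\in O_{\mathbf d}(\mathbf q)\}\big].$$
The sum $M=\sum_{\mathbf d}M_{\mathbf d}$ is the mean outcome at covariates $\mathbf x$ when the thresholds are set to $\mathbf q$. The data reveal it directly only when $q_j\in\mathcal P_{x_j}$ for every $j$.

**Theorem 1** (Identification of the Structural Objects). *Suppose Assumptions 1–4 hold. Then $p$ is identified, each $\mu(\mathbf d,\cdot)$ is identified up to an additive constant, and each $M_{\mathbf d}$ is identified on $\mathcal X^{k+1}\times\overline{\mathcal P}^{\,k+1}$. The marginal response $\mathbb E[Y(\mathbf d)\mid\mathbf V=\mathbf v,\mathbf X=\mathbf x]$ is identified for every $\mathbf x$ and for almost every $\mathbf v$, under the law of $\mathbf V$, in the interior of $\overline{\mathcal P}^{\,k+1}$.*

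*Proof.* See Appendix S1.2.

Differences of marginal responses across configurations give marginal treatment and spillover effects. Both may vary with the resistance of every unit in the neighborhood.

### 2.3 Causal Estimands

We use Trinh's estimands. A policy $r\in\{a,a'\}$ replaces $p$ by a measurable function $P^r$ with values in $[0,1]$, which is known or is a known transformation of $p$. Assume $P^{a'}\ge P^a$, and put $P_j^r=P^r(Z_j,X_j)$ and $D_j^r=\mathbf 1\{V_j\le P_j^r\}$.

Write $\mathbb E_x$ and $\Pr_x$ for conditioning on $X_0=x$. We assume $\mathbb E_x|\mu(\mathbf d,\mathbf X)|<\infty$ and $\Delta P=\mathbb E_x[P_0^{a'}-P_0^a]>0$. The direct and spillover effects per induced participant are
$$\mathrm{PRDE}(x)=\frac{\mathbb E_x[Y(D_0^{a'},\mathbf D^a_{\mathcal N})-Y(\mathbf D^a)]}{\Delta P},\qquad \mathrm{PRSE}(x)=\frac{\mathbb E_x[Y(\mathbf D^{a'})-Y(D_0^{a'},\mathbf D^a_{\mathcal N})]}{\Delta P}.$$
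The total effect $\mathrm{PRTOT}(x)$ is their sum. A policy is *supported* if it takes values in $\overline{\mathcal P}$.

**Theorem 2** (Identification of Policy-Relevant Effects). *Suppose Assumptions 1–4 hold.*

*(i) If both policies are supported, all three effects are identified, with*
$$\begin{aligned}\mathrm{PRDE}(x)&=\mathbb E_x\big[M(\mathbf X,(P_0^{a'},\mathbf P^a_{\mathcal N}))-M(\mathbf X,\mathbf P^a)\big]/\Delta P,\\ \mathrm{PRSE}(x)&=\mathbb E_x\big[M(\mathbf X,\mathbf P^{a'})-M(\mathbf X,(P_0^{a'},\mathbf P^a_{\mathcal N}))\big]/\Delta P.\end{aligned}\tag{4}$$

*(ii) Let $P^a=p$, and let $(\mathbf V,\varepsilon(1,\dots,1))$ have a positive continuous density on $(0,1)^{k+1}\times\mathbb R$. If $\Pr_x(P_0^{a'}\notin\overline{\mathcal P})>0$, neither $\mathrm{PRDE}(x)$ nor $\mathrm{PRTOT}(x)$ is identified. If $\Pr_x(P_0^{a'}\notin\overline{\mathcal P},\ \mathbf P^{a'}_{\mathcal N}\ne\mathbf P^a_{\mathcal N})>0$, then $\mathrm{PRSE}(x)$ is not identified either.*

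*Proof.* See Appendix S1.3.

Suppose the data come from Trinh's model and Assumptions 2 and 3 hold. By part (i), no nonlinear, nonnormal or dependent structure can fit the data and give different effects for a supported policy. By part (ii), the expansion $p+\tau(1-p)$ studied in that paper requires extrapolation whenever $\sup\mathcal P<1$. The next result gives three ways to cover every policy.

**Theorem 3** (Identification for Every Policy). *Suppose Assumptions 1 and 2 hold. In each case below, every $M_{\mathbf d}$ is identified on $\mathcal X^{k+1}\times[0,1]^{k+1}$. Hence the marginal responses and all three effects of every policy change are identified.*

*(a) Identification holds in the class where $\mathbf U=(\Phi^{-1}(V_j))_j$ is normal with an unknown nonsingular correlation matrix, and each $\mathbb E[\varepsilon(\mathbf d)\mid\mathbf U]$ is affine.*

*(b) If Assumptions 3 and 4 hold and $\mathcal P$ contains an open interval, identification holds in the class where $\Pr(\mathbf V\in O_{\mathbf d}(\mathbf q))$ and $\mathbb E[\varepsilon(\mathbf d)\mathbf 1\{\mathbf V\in O_{\mathbf d}(\mathbf q)\}]$ are real analytic on $(0,1)^{k+1}$. This class contains all the mixtures of Lemma 1(a).*

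*(c) Identification holds among all structures if $\mathcal Z=\{0,1\}$ and $p(z,x)=F(\alpha z+\nu(x))$, where $F$ is a continuous, strictly increasing distribution function on $\mathbb R$, $\alpha>0$, and $\nu(\mathcal X)=\mathbb R$.*

*Proof.* See Appendix S1.4.

In Trinh's model, $\mathbf U$ has identity covariance and $\mathbb E[\varepsilon^{(d)}\mid\mathbf U]=-\sigma_{dD}U_0$. Under Assumption 2(i), part (a) therefore contains the identification conclusions of that paper, with linearity of $\mu$, the exposure mapping, and independence across units removed. Part (c) covers that paper's simulation designs, including the one with Student-$t$ disturbances.

*Remark 1* (Strategic selection). Part (c) extends to equilibrium thresholds of the form studied by Chen and Sasaki (2025). Let the neighborhood be the whole network, and let the thresholds solve
$$q_j=F\Big(\theta_j+\beta\sum_l w_{jl}q_l\Big),\qquad \theta_j=\alpha z_j+\nu(x_j).$$
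Suppose the solution is unique and continuous in $\boldsymbol\theta$, as it is for logistic $F$, row-normalized weights and $|\beta|<4$. Then each $M_{\mathbf d}$ is identified everywhere, even if competing structures may use any continuous threshold functions of $(\mathbf z,\mathbf x)$. The proof is in Appendix S1.4.

## 3 Sharp Bounds without the Tail Condition

Consider the class in which $\varepsilon(\mathbf d)=\varepsilon^{(d_0)}$, so that spillovers are homogeneous given covariates and own treatment. We call it the *homogeneous class*. It contains the general model that Trinh states before imposing a parametric form. Dependence across units remains unspecified.

**Assumption 5** (Bounded index and smoothness).

(i) $\mathcal Z=\{0,1\}$ and $p(z,x)=F(\alpha z+\nu(x))$, where $F$ has a positive continuous density on $\mathbb R$, $\nu(\mathcal X)=[0,T-\alpha]$, and $0<2\alpha\le T$.

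(ii) Put $U_j=F^{-1}(V_j)$ and $\mathbf U^*=(\min\{\max\{U_j,0\},T\})_{j\ge1}$. Given $\mathbf U^*=\mathbf w$, the pair $(\varepsilon^{(d)},U_0)$ has a positive density $f_d(y,u\mid\mathbf w)$ on $\mathbb R^2$. The functions
$$g_1(y,u\mid\mathbf w)=\int_{-\infty}^u f_1(y,t\mid\mathbf w)\,dt,\qquad g_0(y,u\mid\mathbf w)=\int_u^\infty f_0(y,t\mid\mathbf w)\,dt$$
are continuously differentiable in $(y,u)$, with $\partial_ug_1=f_1$ and $\partial_ug_0=-f_0$.

Here $\mathcal P=[F(0),F(T)]$. Let $\langle u\rangle\in[0,\alpha)$ denote $u$ modulo $\alpha$, and let $\psi_d=\partial_yg_d/\partial_ug_d$. For $t\in[0,\alpha)$, with $1/\infty=0$, define
$$b_d^\pm(t)=\min_{u\in[0,T]:\,\langle u\rangle=t}\Big[\operatorname*{ess\,sup}_{\mathbf w}\ \sup_y\{\pm\psi_d(y,u\mid\mathbf w)\}\Big]^{-1}.$$
These bounded functions measure how fast a location shift can rise or fall with the index without producing a negative density. Put
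$$\gamma_d=\min\Big\{\int_0^\alpha b_d^+,\int_0^\alpha b_d^-\Big\},\qquad \Gamma_d(\omega)=\min_{\lambda\in\mathbb R}\int_0^\alpha\big\{(\omega-\lambda)_+b_d^++(\lambda-\omega)_+b_d^-\big\}\,dt .$$
The policies enter through the weights
$$\omega_d(t)=\frac{\mathbb E_x[K_d(t,P_0^{a'})-K_d(t,P_0^a)]}{\Delta P},\qquad K_d(t,q)=|A_d(q)|\big(\mathbf 1\{t<\langle F^{-1}(q)\rangle\}-\mathbf 1\{t<\langle\nu(x)\rangle\}\big),$$
where $|A_d(q)|$ is the length of the interval.

**Theorem 4** (Sharp Identified Sets). *Suppose Assumptions 1 and 2 hold, the true structure is homogeneous, and both policies are supported. The following hold in the homogeneous class.*

*(i) $\mathrm{PRSE}(x)$ is identified.*

*(ii) Under Assumption 5, the identified set for the direct effect is exactly*
$$\Big[\mathrm{PRDE}(x)-\sum_{d=0}^1\Gamma_d(-\omega_d),\ \ \mathrm{PRDE}(x)+\sum_{d=0}^1\Gamma_d(\omega_d)\Big].$$
*The identified set for the total effect is this interval shifted by $\mathrm{PRSE}(x)$.*

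*(iii) Under Assumption 5, the direct effect is identified for every $x$ and every pair of supported policies if and only if $\gamma_0=\gamma_1=0$.*

*Proof.* See Appendix S1.5.

The interval can be computed from any homogeneous structure that fits the data and satisfies these assumptions.

**Example 2** (The tail condition cannot be deleted). Let the resistances be independent. Let each $\varepsilon^{(d)}$ be independent of them, with a positive, continuously differentiable density $f$. Then
$$\psi_1=\frac{f'(y)}{f(y)}\frac{F(u)}{F'(u)},\qquad \psi_0=-\frac{f'(y)}{f(y)}\frac{1-F(u)}{F'(u)}.$$
By part (iii), all supported policy effects are identified exactly when $f'/f$ is unbounded. This holds for normal disturbances and fails for logistic and Student-$t$ disturbances. Assumptions 1–3 hold in each case, so Theorem 2(i) is false without Assumption 4.

## 4 Identification from a Single Network

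The results above use only the law of one outcome together with its neighborhood's treatments, covariates and instruments. One large network reveals this law without any mixing condition on the unobservables.

Consider focal units $i=1,2,\dots$ that share $p$ and $\mu$. Each has an ordered neighborhood $N_i$ of $k+1$ distinct units, with itself first. If there are several neighborhood types, the result applies to each type separately.

**Proposition 1.** *Hold all unobservables fixed, and let the pairs $(Z_j,X_j)$ be i.i.d. across units. Suppose no unit belongs to more than $\bar k<\infty$ neighborhoods. Suppose the empirical law $G_n$ of $(\mathbf V_{N_i},\varepsilon_i(\cdot))_{i\le n}$ converges weakly to a law $G$ such that $(p,\mu,G)$ is a structure. Then, almost surely, the empirical law of $(Y_i,\mathbf D_{N_i},\mathbf X_{N_i},\mathbf Z_{N_i})_{i\le n}$ converges weakly to the observable law generated by $(p,\mu,G)$.*

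*Proof.* See Appendix S1.6.

Every effect identified at $(p,\mu,G)$ is thus determined by a single realization of the network. If $G$ depends on a common shock, these are the effects conditional on that shock.

## 5 Conclusion

In the Spillover Roy model, identification of policy-relevant effects does not require linear outcomes, probit selection, a known exposure mapping, or independence across units. Binary instruments, overlap and one thin tail identify the effects of all policies within the pooled propensity support. Further restrictions are needed only to go beyond that support.

These are identification results. Theorem 2 uses information in the tails, and we make no claim of a root-$n$ rate. Rates of estimation remain open, as does strategic selection with a bounded index.

## References

Brinch, C. N., M. Mogstad and M. Wiswall (2017). Beyond LATE with a discrete instrument. *Journal of Political Economy* 125.

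Carneiro, P., J. J. Heckman and E. Vytlacil (2011). Estimating marginal returns to education. *American Economic Review* 101.

Chen, L. and Y. Sasaki (2025). Heterogeneous effects of endogenous treatments with interference and spillovers in a large network. arXiv:2512.14515.

D'Haultfœuille, X. and P. Février (2015). Identification of nonseparable triangular models with discrete instruments. *Econometrica* 83.

D'Haultfœuille, X. and A. Maurel (2013). Another look at the identification at infinity of sample selection models. *Econometric Theory* 29.

Feng, J. (2020). Matching points: Supplementing instruments with covariates in triangular models. arXiv:1904.01159.

Heckman, J. J. and E. Vytlacil (2005). Structural equations, treatment effects, and econometric policy evaluation. *Econometrica* 73.

Honoré, B. E. and L. Hu (2020). Selection without exclusion. *Econometrica* 88.

Hoshino, T. and T. Yanagi (2024). Causal inference with noncompliance and unknown interference. *Journal of the American Statistical Association* 119.

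Lee, S. and B. Salanié (2018). Identifying effects of multivalued treatments. *Econometrica* 86.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*. Cambridge University Press.

Mogstad, M., A. Santos and A. Torgovitsky (2018). Using instrumental variables for inference about policy relevant treatment parameters. *Econometrica* 86.

Tan, J., J. Blanchet and V. Syrgkanis (2026). Partial identification of policy-relevant treatment effects with instrumental variables via optimal transport. arXiv:2604.12263.

Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. *Econometrica* 83.

Trinh, D. (2026). Endogenous selection and spillovers: Bayesian inference for policy-relevant causal effects. arXiv:2608.25720.

Vazquez-Bare, G. (2023). Causal spillover effects using instrumental variables. *Journal of the American Statistical Association* 118.

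Vytlacil, E. and N. Yıldız (2007). Dummy endogenous variables in weakly separable models. *Econometrica* 75.

Wu, H. (2025). Unobserved heterogeneous spillover effects in instrumental variable models. arXiv:2511.22643.

## Appendix S1. Proofs for the Identification Results

Tildes denote a structure equivalent to the true one. We write
$$h_{\mathbf d}(\mathbf x)=\mu(\mathbf d,\mathbf x)-\tilde\mu(\mathbf d,\mathbf x),\qquad \pi_{\mathbf d}(\mathbf q)=\Pr(\mathbf V\in O_{\mathbf d}(\mathbf q)).$$

### S1.1 Proof of Lemma 1

Fix $\mathbf d$, $j$ and $\mathcal C$, and abbreviate $\varepsilon=\varepsilon(\mathbf d)$ and $A=A_{d_j}$. For $t>0$ let
$$L_q(t)=\mathbb E\big[e^{t\eta\varepsilon}\mathbf 1\{V_j\in A(q)\}\mathbf 1_{\mathcal C}\big].$$
This is finite in both cases, and positive by Assumption 2. If (3) fails for every $y$, multiplying the reverse inequality by $te^{ty}$ and integrating over $y$ gives $L_q(t)\le e^{-tc}L_{q'}(t)$. It therefore suffices to find $\eta$ such that $L_{q'}(t)/L_q(t)$ stays bounded as $t\to\infty$, for all $q,q'\in\mathcal P$.

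**Case (a).** Replacing $U_j$ by $-U_j$ if $d_j=0$, write the event $\{V_j\in A(q)\}$ as $\{U_j\le u_q\}$, up to a null set. The event $\mathcal C$ restricts $\mathbf U_{-j}$ to a bounded box $B$ with nonempty interior.

In mixture component $g$, given $\mathbf U_{-j}=\mathbf w$, the pair $(\varepsilon,U_j)$ is normal. Its means $m_g(\mathbf w)$ and $n_g(\mathbf w)$ are bounded on $B$. Its variances $\sigma_g^2,s_g^2$ and covariance $c_g$ do not depend on $\mathbf w$. Let $\varphi_g$ be the component density of $\mathbf U_{-j}$ times the mixture weight. Then
$$L_q(t)=\sum_g\int_B \exp\Big\{t\eta m_g(\mathbf w)+\frac{t^2\sigma_g^2}{2}\Big\}\,\Phi\Big(\frac{u_q-n_g(\mathbf w)-t\eta c_g}{s_g}\Big)\varphi_g(\mathbf w)\,d\mathbf w .$$
Choose a component $g^*$ with the largest $\sigma_g$, and choose $\eta$ so that $\eta c_{g^*}\le0$.

For components with $\eta c_g\le0$, the factor $\Phi(\cdot)$ in $L_q$ is at least some $\kappa>0$, uniformly in $t\ge0$ and $\mathbf w\in B$. These components therefore contribute at most $L_q(t)/\kappa$ to $L_{q'}(t)$. Component $g^*$ also gives $L_q(t)\ge\exp\{t^2\sigma_{g^*}^2/2-O(t)\}$.

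For a component with $\eta c_g>0$, use $\Phi(-z)\le e^{-z^2/2}$ for $z\ge0$. Its contribution to $L_{q'}(t)$ is at most
$$\exp\{t^2(\sigma_g^2-c_g^2/s_g^2)/2+O(t)\}=o(L_q(t)).$$
The ratio is thus bounded.

**Case (b).** Quadrant dependence gives a sign $\eta$ such that, for all $y$ and $q$,
$$\Pr(\eta\varepsilon>y,\ V_j\in A(q)\mid\mathcal C)\ge\Pr(\eta\varepsilon>y\mid\mathcal C)\Pr(V_j\in A(q)\mid\mathcal C).$$
Integrating against $te^{ty}$ yields $L_q(t)\ge\Pr(V_j\in A(q)\mid\mathcal C)\,L_{q'}(t)$. The probability is positive by Assumption 2. ∎

### S1.2 Proof of Theorem 1

We use the following auxiliary result.

**Lemma 2.** *Under Assumptions 1 and 2(i):*

*(a) $\tilde p=p$, and $\tilde\pi_{\mathbf d}=\pi_{\mathbf d}$ on $\overline{\mathcal P}^{\,k+1}$.*

*(b) Fix $\mathbf d$ and $\mathbf x$. Let $B=\prod_jB_j$, where each $B_j$ is either $C(x_j)$ or $A_{d_j}(q_j)$ with $q_j\in\mathcal P_{x_j}$. For every Borel set $S$,*
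$$\Pr(\tilde\varepsilon(\mathbf d)\in S,\ \tilde{\mathbf V}\in B)=\Pr(\varepsilon(\mathbf d)+h_{\mathbf d}(\mathbf x)\in S,\ \mathbf V\in B).\tag{S1}$$

*(c) If $h_{\mathbf d}$ is constant, then $\tilde M_{\mathbf d}=M_{\mathbf d}$ on $\mathcal X^{k+1}\times\overline{\mathcal P}^{\,k+1}$.*

*Proof.* In any structure, the conditional law of $(Y,\mathbf D)$ is weakly continuous in $(\mathbf x,\mathbf z)$, because $p$ and $\mu$ are continuous and the $V_j$ have no atoms. Equivalent structures therefore have the same conditional law at every support point. The probabilities of $D_j=1$ and of $\mathbf D=\mathbf d$ give (a), using continuity in $\mathbf q$ to pass to the closure.

The probability of $\{Y-\tilde\mu(\mathbf d,\mathbf x)\in S,\ \mathbf D=\mathbf d\}$ gives (S1) when every $B_j$ has the form $A_{d_j}(q_j)$. Up to sign, the indicator of $C(x_j)$ is the difference of the indicators of $A_{d_j}(p(1,x_j))$ and $A_{d_j}(p(0,x_j))$. The shift $h_{\mathbf d}(\mathbf x)$ does not depend on $\mathbf z$, so differencing coordinate by coordinate proves (b).

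For (c), let $h_{\mathbf d}\equiv c$. Every $\mathbf q\in\mathcal P^{k+1}$ is attained at some support point. By (S1), the mean of $\tilde\varepsilon(\mathbf d)\mathbf 1\{\tilde{\mathbf V}\in O_{\mathbf d}(\mathbf q)\}$ equals its true counterpart plus $c\,\pi_{\mathbf d}(\mathbf q)$. At every $\mathbf x$, this cancels against $\tilde\mu=\mu-c$. Continuity in $\mathbf q$ completes the proof. ∎

**(i) The shift is monotone in the propensity score.** Fix $\mathbf d$, $j$ and $(x_l)_{l\ne j}$. Write $h(x)$ for $h_{\mathbf d}$ as a function of its $j$th argument, and abbreviate $\varepsilon=\varepsilon(\mathbf d)$ and $A=A_{d_j}$. Take $\eta$ and $\mathcal C$ from Assumption 4, and let $\tilde{\mathcal C}$ be the same event for $\tilde{\mathbf V}$.

Suppose $q\in\mathcal P_x$, $q'\in\mathcal P_{x'}$ and $A(q)\subseteq A(q')$. Applying (S1) twice, for every $y$,
$$\begin{aligned}\Pr(\eta\varepsilon>y,\ V_j\in A(q),\ \mathcal C)&=\Pr(\eta\tilde\varepsilon>y+\eta h(x),\ \tilde V_j\in A(q),\ \tilde{\mathcal C})\\&\le\Pr(\eta\tilde\varepsilon>y+\eta h(x),\ \tilde V_j\in A(q'),\ \tilde{\mathcal C})\\&=\Pr(\eta\varepsilon>y+\eta\{h(x)-h(x')\},\ V_j\in A(q'),\ \mathcal C).\end{aligned}$$
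This contradicts (3) unless $\eta h(x)\le\eta h(x')$.

**(ii) The shift is constant.** Suppose $v\in I_x\cap I_{x'}$. There are $q_1\le v\le q_2$ in $\mathcal P_x$ and $q_1'\le v\le q_2'$ in $\mathcal P_{x'}$. Since $q_1\le q_2'$ and $q_1'\le q_2$, step (i) applies with $x$ and $x'$ in both orders. Hence $h(x)=h(x')$.

By Assumption 3, $h$ is constant. This holds for every $j$ and every value of the other arguments, so $h_{\mathbf d}$ is constant on $\mathcal X^{k+1}$. Lemma 2 now identifies $p$ and $M_{\mathbf d}$.

**(iii) Marginal responses.** Differences of $M_{\mathbf d}$ and $\pi_{\mathbf d}$ determine the measures $B\mapsto\mathbb E[Y(\mathbf d)\mathbf 1\{\mathbf V\in B\}\mid\mathbf X=\mathbf x]$ and $B\mapsto\Pr(\mathbf V\in B)$ on the interior of $\overline{\mathcal P}^{\,k+1}$. The marginal response is the Radon–Nikodym derivative of the first with respect to the second. ∎

### S1.3 Proof of Theorem 2

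**(i) Supported policies.** Conditioning on $(\mathbf X,\mathbf Z)$ and using Assumption 1 gives (4), for any policies. For supported policies, every threshold vector in (4) lies in $\overline{\mathcal P}^{\,k+1}$, so Theorem 1 applies.

**(ii) Unsupported policies.** Let $\mathcal E$ be the event assumed to have positive probability. Consider piecewise linear functions $\zeta\ge0$ on $[0,1]$ that vanish at $0$ and on $\mathcal P$, and whose derivative is supported in a compact subset of $(0,1)$. Each point of $(0,1]\setminus\overline{\mathcal P}$ has a neighborhood on which one such function is positive: use a tent, or a ramp for the point $1$. Countably many of these neighborhoods cover that set, and $P_0^{a'}\ge P_0^a>0$. We may therefore choose $\zeta$ with
$$\Pr\nolimits_x(\mathcal E,\ \zeta(P_0^{a'})>0)>0.$$

Let $\xi_\delta$ be the uniform density on $[\delta,1-\delta]^k$, with distribution function $\Xi_\delta$. Let $\chi(y)=\operatorname{sign}(y)\mathbf 1\{|y|\le1\}$. Add
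$$\kappa\,\zeta'(v_0)\,\xi_\delta(\mathbf v_{\mathcal N})\,\chi(y)$$
to the density of $(\mathbf V,\varepsilon(1,\dots,1))$. The added term is bounded and compactly supported, so the sum is positive for small $\kappa>0$. Since $\int\chi=0$, it is a density and the law of $\mathbf V$ is unchanged. Keep $p$, $\mu$, and the conditional law of the other disturbances given $\mathbf V$.

The added term integrates to zero over $v_0\in[0,q]$ for every $q\in\mathcal P$. The new structure is therefore equivalent to the true one. Since $\int y\chi(y)\,dy=1$,
$$\tilde M(\mathbf x,\mathbf q)-M(\mathbf x,\mathbf q)=\kappa\,\zeta(q_0)\,\Xi_\delta(\mathbf q_{\mathcal N}).$$
Now $\zeta(P_0^a)=0$, and $\Xi_\delta(\mathbf q_{\mathcal N})\to\prod_{j\ge1}q_j$ boundedly as $\delta\to0$. The changes in the two numerators of (4), divided by $\kappa$, thus converge to
$$\mathbb E_x\Big[\zeta(P_0^{a'})\prod_{j\ge1}P_j^a\Big]\quad\text{and}\quad\mathbb E_x\Big[\zeta(P_0^{a'})\Big(\prod_{j\ge1}P_j^{a'}-\prod_{j\ge1}P_j^a\Big)\Big].$$
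The first is positive and the second is nonnegative. The second is positive under the additional condition, because $P_j^{a'}\ge P_j^a>0$. Choosing $\delta$ small, and then $\kappa$ small, proves each claim. ∎

### S1.4 Proof of Theorem 3 and Remark 1

**Case (a).** The probability that $D_j=D_l=1$ at a support point is a bivariate normal distribution function at identified finite arguments. It is strictly increasing in the correlation, since its derivative is the bivariate normal density. Hence $\tilde{\mathbf U}$ and $\mathbf U$ have the same law.

Fix $\mathbf d$ and $\mathbf x$, and define the affine function
$$\ell(\mathbf u)=\mathbb E[\tilde\varepsilon(\mathbf d)\mid\tilde{\mathbf U}=\mathbf u]-\mathbb E[\varepsilon(\mathbf d)\mid\mathbf U=\mathbf u]-h_{\mathbf d}(\mathbf x).$$
Let $A_j^*$ be the smaller of the two sets $A_{d_j}(p(z,x_j))$, $z=0,1$. The intervals $A_j^*$ and $C(x_j)$ lie on opposite sides of a common endpoint, which we write as $\Phi(u_j^*)$. By (S1), $\ell(\mathbf U)$ has conditional mean zero on each of the $2^{k+1}$ boxes formed from these intervals.

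If the gradient of $\ell$ were nonzero, choosing sides according to its signs would give a box on which $\ell>\ell(\mathbf u^*)$ almost everywhere. On the opposite box, $\ell<\ell(\mathbf u^*)$ almost everywhere. The two conditional means could not both be zero. So $\ell$ is constant, and hence zero. This gives $\tilde M_{\mathbf d}=M_{\mathbf d}$ everywhere.

**Case (b).** By Theorem 1, the analytic function $\tilde M_{\mathbf d}(\mathbf x,\cdot)-M_{\mathbf d}(\mathbf x,\cdot)$ vanishes on an open box. It therefore vanishes on $(0,1)^{k+1}$, and by continuity on the closed cube.

For a normal mixture, the two functions in the statement are finite sums of orthant integrals of an affine function times a normal density. Such integrals are entire functions of the corner $(F_j^{-1}(q_j))_j$. Each $F_j^{-1}$ is analytic, because $F_j$ is analytic with positive derivative. So the mixtures belong to the class.

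**Case (c).** Put $\mathbf q(\boldsymbol\theta)=(F(\theta_j))_j$, fix $\mathbf d$, and define
$$H(\boldsymbol\theta)=\mathbb E[\tilde\varepsilon(\mathbf d)\mid\tilde{\mathbf V}\in O_{\mathbf d}(\mathbf q(\boldsymbol\theta))]-\mathbb E[\varepsilon(\mathbf d)\mid\mathbf V\in O_{\mathbf d}(\mathbf q(\boldsymbol\theta))].$$
The two conditioning events have the same positive probability. By (S1), $h_{\mathbf d}(\mathbf x)=H((\nu(x_j)+\alpha z_j)_j)$ for every $\mathbf z$. Since $\nu$ is onto $\mathbb R$, the function $H$ has period $\alpha$ in each coordinate.

Add $m\alpha(2d_j-1)$ to each $\theta_j$ and let the integer $m$ tend to infinity. The probabilities of both conditioning events tend to one. Integrability then gives $H(\boldsymbol\theta)=\mathbb E\tilde\varepsilon(\mathbf d)-\mathbb E\varepsilon(\mathbf d)$. Thus $h_{\mathbf d}$ is constant, and Lemma 2(c) applies with $\overline{\mathcal P}=[0,1]$.

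**Remark 1.** The thresholds equal the conditional treatment probabilities, so they are identified. The proof of (S1) for the boxes $O_{\mathbf d}(\mathbf q(\boldsymbol\theta))$ is unchanged, with $\mathbf q(\boldsymbol\theta)$ now the equilibrium map. The interaction term is bounded, so $q_j\to1$ as $\theta_j\to\infty$ and $q_j\to0$ as $\theta_j\to-\infty$, uniformly in the other coordinates. The argument of case (c) shows that $h_{\mathbf d}$ is constant.

Every $\mathbf q\in(0,1)^{k+1}$ is the equilibrium at $\theta_j=F^{-1}(q_j)-\beta\sum_lw_{jl}q_l$. The proof of Lemma 2(c) therefore applies on the whole cube. ∎

### S1.5 Proof of Theorem 4

**Spillover component.** Fix $j\ge1$ and $\mathbf d$ with $d_j=0$, and let $\mathbf d^j$ replace $d_j$ by $1$. Put $R=\mathbf 1\{D_l=d_l\text{ for all }l\ne j\}$. At covariates $\mathbf x$,
$$YR=\{\mu(\mathbf d,\mathbf x)+\varepsilon^{(d_0)}\}R+\{\mu(\mathbf d^j,\mathbf x)-\mu(\mathbf d,\mathbf x)\}D_jR .$$
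The first term does not involve $z_j$. Let $\nabla_j$ denote the change in an expectation given $(\mathbf x,\mathbf z)$ when $z_j$ moves from $0$ to $1$. We obtain the Wald ratio
$$\mu(\mathbf d^j,\mathbf x)-\mu(\mathbf d,\mathbf x)=\frac{\nabla_j\mathbb E[YR]}{\nabla_j\mathbb E[D_jR]}.$$
The denominator is nonzero by Assumption 2. Hence $h_{\mathbf d}$ depends on $\mathbf d$ only through $d_0$, and we write it as $h_{d_0}$.

If $q_0=q_0'$, then
$$M(\mathbf x,\mathbf q')-M(\mathbf x,\mathbf q)=\sum_{\mathbf d}\{\mu(\mathbf d,\mathbf x)-\mu((d_0,\mathbf 0),\mathbf x)\}\{\pi_{\mathbf d}(\mathbf q')-\pi_{\mathbf d}(\mathbf q)\}.$$
Both factors are identified for supported thresholds. With (4), this proves (i).

**Boundedness of $b_d^\pm$.** Now impose Assumption 5. The function $g_d(\cdot,u\mid\mathbf w)$ is positive and integrable, so its derivative takes both signs. Thus $\sup_y\{\pm\psi_d\}$ is positive and lower semicontinuous in $u$, and has a positive minimum over $[0,T]$ for each $\mathbf w$. For some integer $N$, this minimum is at least $1/N$ on a non-null set of $\mathbf w$. Hence $b_d^\pm\le N$.

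Call $H:[0,T]\to\mathbb R$ *$d$-admissible* if it is absolutely continuous, has period $\alpha$, and satisfies $-b_d^-\le H'\le b_d^+$ almost everywhere on $[0,\alpha)$. We show that the shifts of equivalent structures are exactly
$$h_d(\mathbf x)=H_d(\nu(x_0)),\qquad H_d\text{ is }d\text{-admissible},\qquad d=0,1.$$

**Necessity.** Define
$$H_d(u)=\mathbb E[\tilde\varepsilon^{(d)}\mid\tilde V_0\in A_d(F(u))]-\mathbb E[\varepsilon^{(d)}\mid V_0\in A_d(F(u))].$$
This is an indefinite integral divided by a positive $C^1$ function, so it is absolutely continuous on $[0,T]$. Summing (S1) over neighbors' configurations and taking means gives $h_d(\mathbf x)=H_d(\nu(x_0)+\alpha z_0)$ for $z_0=0,1$. Thus $H_d$ has period $\alpha$, and $h_d$ does not depend on neighbors' covariates.

Since $T\ge2\alpha$, every index vector in $[0,T]^{k+1}$ is attained. Sum (S1) over configurations in which a given set $J$ of neighbors is treated. The resulting events $\{U_j^*\le u_j,\ j\in J\}$, with $u_j\in[0,T)$, form a $\pi$-system generating $\sigma(\mathbf U^*)$.

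It follows that, on $\{\tilde V_0\in A_d(F(u))\}$, the pair $(\tilde\varepsilon^{(d)},\tilde{\mathbf U}^*)$ has density
$$g_d(y-H_d(u),u\mid\mathbf w)\tag{S2}$$
with respect to Lebesgue measure times the law of $\mathbf U^*$. The events are nested in $u$. So (S2) is nondecreasing in $u$ for $d=1$ and nonincreasing for $d=0$. This holds first for rational $u$ and almost every $(y,\mathbf w)$. By continuity, it then holds for all $(y,u)$ and almost every $\mathbf w$.

At a point where $H_d$ is differentiable, the derivative of (S2) is $\partial_ug_d\,\{1-H_d'(u)\psi_d\}$. Therefore $H_d'(u)\psi_d(y,u\mid\mathbf w)\le1$ for all $y$ and almost every $\mathbf w$. Taking suprema and using periodicity shows that $H_d$ is $d$-admissible.

**Sufficiency.** Let $H_d$ be $d$-admissible. It is Lipschitz, and we extend it to be constant on each side of $[0,T]$. Set
$$\tilde f_d(y,u\mid\mathbf w)=f_d(y-H_d(u),u\mid\mathbf w)\,\big\{1-H_d'(u)\psi_d(y-H_d(u),u\mid\mathbf w)\big\}.$$
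This is nonnegative almost everywhere. It is the $u$-derivative of (S2) for $d=1$, and minus that derivative for $d=0$. Its integral over $(-\infty,u]$ for $d=1$, or over $(u,\infty)$ for $d=0$, therefore equals (S2). Integrating further over $y$ shows that $\tilde f_d$ is a density with the same $U_0$-marginal as $f_d$.

Keep $p$ and $\mathbf V$. Given $\mathbf V$, draw each $\tilde\varepsilon^{(d)}$ from the conditional law given $(U_0,\mathbf U^*)$ that $\tilde f_d$ defines. Letting $u\to\pm\infty$ in (S2) shows that its marginal law is a translate of that of $\varepsilon^{(d)}$, so it is integrable. Put
$$\tilde\mu(\mathbf d,\mathbf x)=\mu(\mathbf d,\mathbf x)-H_{d_0}(\nu(x_0)).$$
At each support point, $\mathbf D_{\mathcal N}$ is almost surely a function of $\mathbf U^*$. By (S2) and periodicity, the shift in the disturbance cancels the shift in $\mu$. The new structure is thus equivalent to the true one.

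**Direct component.** For any equivalent structure and any $\mathbf q\in\mathcal P^{k+1}$,
$$\tilde M(\mathbf x,\mathbf q)-M(\mathbf x,\mathbf q)=\sum_{d=0}^1|A_d(q_0)|\,\big\{H_d(F^{-1}(q_0))-H_d(\nu(x_0))\big\}.\tag{S3}$$
Since $H_d(u)-H_d(0)=\int_0^{\langle u\rangle}H_d'$, the direct effect changes by $\sum_d\int_0^\alpha\omega_dH_d'$. The two derivatives range separately over the convex sets
$$\Big\{\phi:\ -b_d^-\le\phi\le b_d^+,\ \int_0^\alpha\phi=0\Big\}.$$

Drop the subscript $d$. For any such $\phi$ and any $\lambda$,
$$\int\omega\phi=\int(\omega-\lambda)\phi\le\int\{(\omega-\lambda)_+b^++(\lambda-\omega)_+b^-\}.$$
The right side is convex in $\lambda$. It has a minimizer $\lambda^*$ because $\omega$ is bounded. Define
$$\phi_1=b^+\mathbf 1\{\omega>\lambda^*\}-b^-\mathbf 1\{\omega\le\lambda^*\},\qquad\phi_2=b^+\mathbf 1\{\omega\ge\lambda^*\}-b^-\mathbf 1\{\omega<\lambda^*\}.$$
The right and left derivatives at $\lambda^*$ are $-\int\phi_1$ and $-\int\phi_2$. Hence $\int\phi_1\le0\le\int\phi_2$. Some convex combination of $\phi_1$ and $\phi_2$ has integral zero, and it attains the bound.

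The maximum of $\int\omega\phi$ is thus $\Gamma(\omega)$. By the same argument the minimum is $-\Gamma(-\omega)$, and convexity gives all intermediate values. Together with (i), this proves (ii).

**Point identification.** If $\gamma_d=0$, every admissible derivative has one sign and integral zero, so $H_d$ is constant. If this holds for both $d$, (S3) vanishes.

Suppose instead that $\gamma_d>0$. Choose disjoint sets $S^\pm\subseteq\{b_d^\pm>0\}$ of positive measure. Choose $c^\pm\in(0,1]$ so that $c^+b_d^+\mathbf 1_{S^+}-c^-b_d^-\mathbf 1_{S^-}$ has integral zero. This is the derivative of an admissible $H_d$ with $H_d(u)\ne H_d(0)$ for some $u\in(0,\alpha)$. Take $H_{1-d}=0$, $\nu(x)=0$, $P^a\equiv F(0)$ and $P^{a'}\equiv F(u)$. By (S3), the direct effect changes. This proves (iii). ∎

### S1.6 Proof of Proposition 1

Let $\varphi$ be continuous with $|\varphi|\le1$, and let $S_n$ be its average over the first $n$ observed neighborhoods. Then $S_n$ depends on at most $(k+1)n$ independent pairs $(Z_j,X_j)$. Changing one pair changes $S_n$ by at most $2\bar k/n$. The bounded differences inequality (McDiarmid, 1989) gives
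$$\Pr(|S_n-\mathbb ES_n|>t)\le2\exp\Big\{-\frac{nt^2}{2(k+1)\bar k^2}\Big\}.$$
By the Borel–Cantelli lemma, $S_n-\mathbb ES_n\to0$ almost surely.

Next, $\mathbb ES_n=\int\bar\varphi\,dG_n$, where $\bar\varphi$ averages $\varphi$ over $(\mathbf X,\mathbf Z)$ at fixed unobservables. By dominated convergence, $\bar\varphi$ is continuous wherever no $v_j$ is an atom of $p(Z_j,X_j)$. There are at most countably many atoms, and the resistances are uniform under $G$. So $\bar\varphi$ is continuous $G$-almost everywhere, and $\mathbb ES_n\to\int\bar\varphi\,dG$.

This limit is the expectation of $\varphi$ under $(p,\mu,G)$. Applying the argument to a countable convergence-determining family of functions $\varphi$ completes the proof. ∎
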